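# Energy Shaping of Weakly Coupled Electromechanical Systems: A Parity Obstruction to Constant Interconnection and a Closed-Form Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-shaping controllers for weakly coupled electromechanical systems are often designed with constant interconnection and damping matrices. This paper asks which systems admit such a design. We work at equilibria satisfying a rank condition that is necessary for smooth exponential stabilization. We derive a linear matrix inequality that every such design, static or dynamic, must satisfy. It is also sufficient when the inertia is constant, the potential is quadratic, and the coupling energy is affine in the position. In that class the answer depends on a parity: a generic system with three degrees of freedom and one non-restoring direction admits a design if and only if its number of coils is odd. With at least four degrees of freedom, two coils, and one non-restoring direction, a generic system admits none. We then let the coupling block depend on the state and solve the matching equation in closed form, for any coupling energy quadratic in the electrical state. This solution can be tuned to have a strict minimum whenever some solution with the same block structure has a minimum.

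*Key words:* Electromechanical systems, Port-Hamiltonian systems, Energy shaping, Matching equation, Magnetic levitation, Nets of quadrics.

## 1 Introduction

Magnetic bearings, levitated stages, and electrostatic microactuators are weakly coupled electromechanical (EM) systems: their mechanical and electrical parts interact only through the stored energy. The port-Hamiltonian (pH) framework describes them naturally, and interconnection and damping assignment passivity-based control (IDA-PBC) [10] is a standard way to stabilize them. For a levitated ball, the open-loop interconnection has to be modified, and one constant entry linking momentum and flux is enough [9].

Several works extend this idea. The method in [12] treats a class of EM systems through the matching partial differential equations (PDEs). These PDEs are avoided in [1] by an integrability assumption, and in [8, 13] by dynamic extensions. In [5, 6], Javanmardi et al. obtain static regulation and tracking controllers in the original coordinates, using the contraction results of [20]. Their closed loops have constant interconnection and damping matrices. Two classes are covered in [6]. In the first, the mechanical stiffness is already positive. In the second, the electrical force is assumed to equal $\Gamma\nabla\varphi$ for a constant matrix $\Gamma$ and a locally convex function $\varphi$. Both examples in [6] have one degree of freedom and one electrical state.

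Since the forces are quadratic, the second assumption asks that several quadratic forms be directional derivatives of one cubic form. This raises two questions. Which multi-axis devices have this property? For the others, could a different constant structure succeed? We obtain the following answers under a rank condition (Assumption 1), writing "coil" for any electrical state.

- We give a linear matrix inequality that is necessary for any pH closed loop with constant matrices, even with controller states. It is sufficient for *affine* plants, i.e., those with constant inertia, quadratic potential, and coupling energy affine in the position (Theorem 1).
- We determine, in all dimensions, whether affine plants satisfy the inequality generically, generically not, or neither (Theorem 2). With three degrees of freedom and one non-restoring direction, it holds generically for an odd number of coils and fails generically for an even number.
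- We keep the closed-loop structure of [6] but let $\Gamma$ depend on the state. For general plants, we give a necessary and sufficient condition for this design and an explicit controller (Theorem 3). For affine plants with zero stiffness and no mechanical stops, the controller is semiglobally stabilizing (Proposition 1).

General solvability tests for the matching equation are given in [3, 7] and, most recently, in [19]. They apply to a structure matrix that has already been chosen. We use such a test as Lemma 1, and then decide whether any constant matrix passes it. The skew-symmetric matrix behind the parity is classical. It goes back to Toeplitz [16] and, for nonsymmetric blocks, to Strassen [15]. Ottaviani [11, Section 4] shows that it is generically invertible in even dimension and notes that it is singular in odd dimension. To our knowledge, neither its role in energy shaping nor the positivity question that arises there has been studied. Theorem 3 has scalar precursors in negative-capacitance control [14] and in the state-dependent coupling of [18, Appendix].

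Section 2 collects two lemmas, and Section 3 states the problem. Constant interconnections are characterized in Section 4 and classified in Section 5. Section 6 presents the state-dependent design. Sections 7 and 8 contain examples and conclusions.

*Notation.* For symmetric $X$, we write $X\succ0$ ($X\succeq0$) if $X$ is positive definite (semi-definite). Gradients are columns, $Dh$ is the Jacobian of $h$, $[X,Y]=XY-YX$, and $\mathbf 1=(1,\dots,1)^\top$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. We use Finsler's lemma: if $X\succeq0$ and the symmetric matrix $Y$ is positive definite on $\ker X$, then $\kappa X+Y\succ0$ for all large $\kappa$.

## 2 Preliminaries

### 2.1 Matching with a constant matrix

The next lemma is essentially known; see [3, 7] and [19, Theorems 4 and 7].

**Lemma 1.** *Let $h$ be a smooth map into $\mathbb R^r$ with $h(\eta_d)=0$ and $\operatorname{rank}Dh(\eta_d)=r$, and let $W$ be a constant matrix. The equation $W\nabla H_d=h$ has a local $C^2$ solution with a local minimum at $\eta_d$ if and only if $Dh\,W^\top$ is symmetric near $\eta_d$ and positive definite at $\eta_d$. The solution can then be chosen smooth, with $\nabla^2H_d(\eta_d)\succ0$. Positive definiteness at $\eta_d$ remains necessary if $W$ depends continuously on $\eta$.*

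**Proof.** If $W$ is constant, then $Dh\,W^\top=W\nabla^2H_d\,W^\top$ is symmetric. At the minimum, $\nabla H_d=0$ and $P\triangleq\nabla^2H_d(\eta_d)\succeq0$, so $Dh=WP$ there, even for continuous $W$. Since $WP$ has rank $r$, we get $WPW^\top\succ0$.

Conversely, $W$ has rank $r$. Write $\eta=\eta_d+W^\top a+Yb$, where the columns of $Y$ are a basis of $\ker W$, and set
$$H_d=\int_0^1a^\top h(\eta_d+tW^\top a+Yb)\,dt+\frac\kappa2|b|^2 .$$
Because $\partial h/\partial a=Dh\,W^\top$ is symmetric, $W\nabla_\eta H_d=\nabla_aH_d=h$. The gradient vanishes at $\eta_d$. The diagonal blocks of the Hessian there are $Dh\,W^\top\succ0$ and $\kappa I$, and the other blocks do not depend on $\kappa$. Hence the Hessian is positive definite for large $\kappa$. $\square$

### 2.2 Non-restoring directions of a mechanical system

Given symmetric $n\times n$ matrices $M\succ0$, $R\succeq0$, and $K$, define
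$$\mathcal A\triangleq\begin{bmatrix}0&M^{-1}\\-K&-RM^{-1}\end{bmatrix},\qquad L(s)\triangleq s^2M+sR+K,\qquad \mathcal U\triangleq\sum_{s\ge0}\ker L(s).\tag{1}$$
Let $\nu$ be the number of nonpositive eigenvalues of $K$, which we call the number of *non-restoring directions*. Let $\mathcal W$ be the span of the eigenvectors of $\mathcal A^\top$ with real nonnegative eigenvalues. The spectral facts used below are classical for quadratic matrix polynomials; see, e.g., [4].

**Lemma 2.** *Call $F$ admissible if $F+F^\top\preceq0$ and $\mathcal AF^\top$ is symmetric.*

1. *The map $(w,v)\mapsto v$ is a bijection from $\mathcal W$ onto $\mathcal U$, and $\dim\mathcal U=\nu$.*
2. *If $F$ is admissible, then $\mathcal AF^\top$ is negative semi-definite on $\mathcal W$.*
3. *There is an admissible $F_0$ with $\mathcal AF_0^\top\succeq0$ and $\ker(\mathcal AF_0^\top)=\mathcal W$.*

**Proof.** For $\ell=(w,v)$, the equation $\dot\ell=\mathcal A^\top\ell$ is equivalent to
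$$w=M\dot v+Rv,\qquad M\ddot v+R\dot v+Kv=0 .$$
Thus the eigenvectors of $\mathcal A^\top$ are $((sM+R)v,v)$ with $L(s)v=0$, and $\mathcal W$ projects onto $\mathcal U$. A solution in $\mathcal W$ converges to an element of $\ker\mathcal A^\top$ as $t\to-\infty$.

*Part 1.* Along such a solution, $\dot v^\top M\dot v+v^\top Kv$ is non-increasing and tends to zero as $t\to-\infty$, so it is nonpositive. Hence $v(0)=0$ forces $\dot v(0)=0$ and $\ell=0$, which proves injectivity. Also, $K$ is negative semi-definite on $\mathcal U$, so $\dim\mathcal U\le\nu$. For $j\le\nu$, the $j$th smallest eigenvalue of $L(s)$ is nonpositive at $s=0$ and positive for large $s$, so it vanishes at some $s\ge0$. Therefore $\dim\mathcal W=\sum_{s\ge0}\dim\ker L(s)\ge\nu$.

*Part 2.* Along the same solutions, $\ell^\top\mathcal AF^\top\ell$ tends to zero as $t\to-\infty$. Its derivative is $2\dot\ell^\top F^\top\dot\ell\le0$.

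*Part 3.* Let $L(s)v_0=0$ with $v_0\ne0$ and $\operatorname{Re}s\ge0$. The imaginary part of $v_0^*L(s)v_0=0$ shows that either $s$ is real, or $s$ is imaginary and $Rv_0=0$. In both cases $v_0^*L(s)=0$. If $s\ne0$, then also $v_0^*L'(s)v_0\ne0$. The Jordan chain equation $L(s)v_1+L'(s)v_0=0$ then has no solution, so $s$ is semisimple.

At $s=0$, a chain of length three would satisfy
$$Kv_0=0,\qquad Kv_1+Rv_0=0,\qquad Kv_2+Rv_1+Mv_0=0 .$$
Multiplying by $v_0^*$ gives first $Rv_0=0$ and then $v_0^*Mv_0=0$, a contradiction.

Consequently, $\mathcal A=Q\operatorname{diag}(\mathcal A_j)Q^{-1}$ with $Q$ real and blocks of three kinds, for which we choose $F_j$ as follows.

- For a scalar block $\mathcal A_j\ge0$, take $F_j=0$.
- For $\mathcal A_j=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, take $F_j=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, so that $\mathcal A_jF_j^\top=\operatorname{diag}(1,0)$.
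- The remaining block is invertible and Lyapunov stable. Choose $X\succ0$ with $\mathcal A_jX+X\mathcal A_j^\top\preceq0$, and take $F_j=X\mathcal A_j^{-\top}$, so that $\mathcal A_jF_j^\top=X$.

In each case $F_j+F_j^\top\preceq0$, and $\ker(\mathcal A_jF_j^\top)$ is spanned by the eigenvectors of $\mathcal A_j^\top$ with real nonnegative eigenvalues. Set $F_0=Q\operatorname{diag}(F_j)Q^\top$. $\square$

## 3 Modeling and Problem Formulation

We use the model of [6], with positions $q\in\mathbb R^n$, momenta $p\in\mathbb R^n$, fluxes or charges $x\in\mathbb R^m$, and state $\eta=(q,p,x)$:
$$\begin{aligned}\dot\eta&=\begin{bmatrix}0&I&0\\-I&-R&0\\0&0&J_e-R_e\end{bmatrix}\nabla H+\begin{bmatrix}0\\0\\G_e\end{bmatrix}u,\\ H&=\tfrac12p^\top M^{-1}(q)p+E(q,x),\qquad E=V(q)+\tfrac12x^\top\Psi(q)x .\end{aligned}\tag{2}$$
The functions $M\succ0$, $V$, and $\Psi=\Psi^\top$ are smooth, and $\Psi\succ0$ in the range of motion. The matrices $R\succeq0$, $R_e\succeq0$, $J_e=-J_e^\top$, and $G_e$ are constant, and $G_e$ is invertible. We denote by $h(\eta)$ the first $2n$ entries of the vector field, which the input does not affect.

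**Definition 1.** The plant (2) is *affine* if $M$ is constant, $V$ is a polynomial of degree at most two, and $\Psi$ is affine. An affine plant with affine $V$ is a *levitator*.

The electrical force $f$ and its Jacobian are
$$A_i(q)\triangleq-\frac{\partial\Psi}{\partial q_i},\qquad f_i(q,x)\triangleq\tfrac12x^\top A_i(q)x,\qquad B(q,x)\triangleq\frac{\partial f}{\partial x}.$$
The $i$th row of $B$ is $x^\top A_i(q)$. For affine plants we omit the argument $q$.

Fix an assignable equilibrium $\eta_d=(q_d,0,x_d)$, so that $\nabla_qE(q_d,x_d)=0$, and put
$$K\triangleq\nabla_q^2E(q_d,x_d),\qquad B_d\triangleq B(q_d,x_d).$$
From now on, $\mathcal A$, $\mathcal U$, $\mathcal W$, and $\nu$ refer to $M(q_d)$, $R$, and this $K$. Then
$$Dh(\eta_d)=\begin{bmatrix}0&M^{-1}(q_d)&0\\-K&-RM^{-1}(q_d)&B_d\end{bmatrix}.\tag{3}$$

**Assumption 1.** $\operatorname{rank}[\,K\ \ B_d\,]=n$.

Equivalently, (3) has full row rank. If this fails, the linearization has an uncontrollable zero eigenvalue, and no smooth feedback is exponentially stabilizing.

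### 3.1 Target closed-loop systems

**Definition 2.** A *constant target* at $\eta_d$ consists of a controller state $\xi\in\mathbb R^k$ with $k\ge0$, a constant square matrix $F_d$ with $F_d+F_d^\top\preceq0$, and a $C^2$ function $H_d(\eta,\xi)$ with a local minimum at $(\eta_d,0)$. Near this point, the first $2n$ entries of $F_d\nabla H_d$ must equal $h$. The target is *static* if $k=0$.

Since $G_e$ is invertible, feedback can impose the remaining entries. The designs in [6] are static and use the particular structure
$$\dot\eta=\begin{bmatrix}0&I&0\\-I&-R&\Gamma\\0&-\Gamma^\top&-\bar R\end{bmatrix}\nabla H_d,\qquad\bar R\succ0,\tag{4}$$
with $\Gamma$ constant. There, the last row also contains $J_e$ and a coupled damping term. We omit both because they do not enter the matching equation.

We study two problems: deciding whether a constant target exists, and deciding whether (4) can be matched when $\Gamma$ may depend on the state. In both, convergence follows from a standard argument.

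**Lemma 3.** *Suppose that a smooth feedback turns (2) into $\dot\eta=F_d(\eta)\nabla H_d$, with $F_d$ and $H_d$ smooth, $\nabla H_d(\eta_d)=0$, and $P=\nabla^2H_d(\eta_d)\succ0$. Suppose that $F_d+F_d^\top\preceq\operatorname{diag}(0,0,-2\bar R)$ at $\eta_d$, with $\bar R\succ0$. If the linearization of (2) is stabilizable, then $\eta_d$ is locally exponentially stable.*

**Proof.** Let $\ell^*F_dP=s\ell^*$ with $\ell\ne0$ and $\operatorname{Re}s\ge0$. Then $\operatorname{Re}(\ell^*F_d\ell)=\operatorname{Re}(s)\,\ell^*P^{-1}\ell\ge0$, so the electrical part of $\ell$ vanishes. Hence $\ell$ annihilates the input matrix, and $s$ is an uncontrollable eigenvalue of the plant. This contradicts stabilizability. $\square$

## 4 Control Design with Constant Interconnection

### 4.1 Regulation

Let $\gamma_j^\top$ denote the $j$th row of $\Gamma\in\mathbb R^{n\times m}$. The entries of $B\Gamma^\top$ are $x^\top A_i\gamma_j$. This matrix is therefore symmetric for all $x$ and all $q$ near $q_d$ exactly when $\Gamma$ belongs to the linear space
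$$\mathcal L\triangleq\{\Gamma:\ A_i(q)\gamma_j=A_j(q)\gamma_i\ \text{ for all }i,j\text{ and all }q\text{ near }q_d\}.\tag{5}$$
Consider the linear matrix inequality
$$\exists\,\Gamma\in\mathcal L:\qquad v^\top B_d\Gamma^\top v>0\quad\text{for all }v\in\mathcal U\setminus\{0\}.\tag{6}$$
Physically, holding $x+\Gamma^\top q$ constant creates a spring with stiffness $B\Gamma^\top$. Condition (5) makes this spring conservative at every flux level, and (6) makes it restoring where the plant is not.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If there is a constant target at $\eta_d$, with any number of controller states, then (6) holds.*
2. *Suppose that (6) holds, and that the plant is affine or $\nu\in\{0,n\}$. Then there is a static constant target. If the linearization is stabilizable, the target can be chosen to make $\eta_d$ locally exponentially stable.*

**Proof.** *Part 1.* Let $W$ consist of the first $2n$ rows of $F_d$. Denote its $(q,p)$ columns by $F$ and its $x$ columns by $\left[\begin{smallmatrix}\Gamma_0\\\Gamma\end{smallmatrix}\right]$. Since $h$ does not depend on $\xi$,
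$$Dh\,W^\top=\frac{\partial h}{\partial(q,p)}F^\top+\begin{bmatrix}0&0\\B\Gamma_0^\top&B\Gamma^\top\end{bmatrix}.\tag{7}$$
By Lemma 1, this matrix is symmetric near $\eta_d$. It is a polynomial in $x$, whose first summand contains only terms of degrees zero and two, while the second is linear. Hence each summand is symmetric. It follows that $B\Gamma_0^\top=0$, that $\Gamma\in\mathcal L$, and that $\mathcal AF^\top$ is symmetric. As a principal block of $F_d$, the matrix $F$ is then admissible. Lemma 1 also gives
$$\mathcal AF^\top+\operatorname{diag}(0,B_d\Gamma^\top)\succ0 .\tag{8}$$
Every nonzero $v\in\mathcal U$ lifts to some $(w,v)\in\mathcal W$, on which the first term of (8) is nonpositive by Lemma 2. This proves (6).

*Part 2.* Suppose first that the plant is affine, so that $\partial h/\partial(q,p)\equiv\mathcal A$. Take $\Gamma$ from (6), $\Gamma_0=0$, and $F=\kappa F_0$ with $F_0$ from Lemma 2. Then (7) is symmetric everywhere. The matrix $\operatorname{diag}(0,B_d\Gamma^\top)$ is positive definite on $\mathcal W=\ker(\mathcal AF_0^\top)$, because $\mathcal W$ projects injectively onto $\mathcal U$. By Finsler's lemma, (8) holds for large $\kappa$, and Lemma 1 provides $H_d$. Complete $F_d$ with the last row $[\,0\ \ {-\Gamma^\top}\ \ {-\bar R}\,]$.

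Now let the plant be arbitrary and $\nu\in\{0,n\}$. There is $\Gamma\in\mathcal L$ with $K+B_d\Gamma^\top\succ0$: take $\Gamma=0$ if $\nu=0$, and a large multiple of the matrix in (6) if $\nu=n$. Apply Lemma 1 to the map $\nabla_qE$ with $W=[\,I\ \ {-\Gamma}\,]$. The matrix to be tested is $\nabla_q^2E+B\Gamma^\top$, which is symmetric near the equilibrium and positive definite at it. We obtain $E_d(q,x)$ with a nondegenerate minimum and $\nabla_qE_d-\Gamma\nabla_xE_d=\nabla_qE$. Thus $H_d=\frac12p^\top M^{-1}(q)p+E_d$ matches (4).

In both cases, Lemma 3 gives the stability claim. $\square$

**Remark 1.** Assumption 2 of [6] requires $f=\Gamma\nabla\varphi(x)$ with $\nabla^2\varphi(x_d)\succ0$. It implies $B\Gamma^\top=\Gamma\nabla^2\varphi\,\Gamma^\top$, and hence $\Gamma\in\mathcal L$. For a levitator under Assumption 1, we have $\nu=n$ and $\operatorname{rank}B_d=n$, so it implies (6). Conversely, if (6) holds for a levitator, Lemma 1 applied to $f(x)-f(x_d)$ with $W=\Gamma$ produces $\varphi$ up to a linear term. For such levitators, the assumption of [6] is therefore necessary for *every* constant target.

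### 4.2 Tracking

The tracking designs in [6, 20] use a constant $F_d$ and a time-dependent energy with positive definite Hessian. In [6], $F_d+F_d^\top$ need not be negative semi-definite. For levitators, this freedom does not remove the obstruction.

**Corollary 1.** *Consider a levitator and any constant matrix $F_d$. Suppose that, at some time $t$, the first $2n$ entries of $F_d\nabla H_d(\eta,t)$ equal $h$ near a state $\eta^\star=(q^\star,p^\star,x^\star)$, with $H_d(\cdot,t)\in C^2$. If $\nabla^2H_d(\eta^\star,t)\succ0$ and $\operatorname{rank}B(x^\star)=n$, then $B(x^\star)\Gamma^\top\succ0$ for some $\Gamma\in\mathcal L$.*

**Proof.** At $\eta^\star$, the matrix $Dh=W\nabla^2H_d$ has rank $2n$, so $Dh\,W^\top\succ0$. The degree argument after (7) gives $\Gamma\in\mathcal L$ and (8), with $B(x^\star)$ in place of $B_d$. Since $K=0$, every vector $(Rv,v)$ lies in $\ker\mathcal A^\top$. Evaluating (8) on these vectors proves the claim. $\square$

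## 5 The Number of Coils and the Parity Obstruction

We now determine how large the class of affine plants satisfying (6) is. Fix $M$, $R$, $K$, and $\Psi_0\succ0$. To each parameter $\theta=(A_1,\dots,A_n,x_d)$, with $A_i$ symmetric, associate the plant
$$\Psi(q)=\Psi_0-\sum_iq_iA_i,\qquad V(q)=\tfrac12q^\top Kq+f(x_d)^\top q,$$
with equilibrium $\eta_d=(0,0,x_d)$. After a translation, every affine plant with an assignable equilibrium has this form.

If $\nu=0$, then (6) always holds. If $\nu>m$, it never holds, because $B_d\Gamma^\top$ has rank at most $m$. The following theorem covers all other cases.

**Theorem 2.** *Let $1\le\nu\le m$. Then Assumption 1 holds for generic $\theta$, and the following statements hold for the affine plants above.*

*(a) A static constant target exists for generic $\theta$ if*

- *$\nu=1$, and $n\le2$ or $m=1$;*
- *$\nu=1$, $n=3$, and $m$ is odd; or*
- *$\nu=n=2$ and $m\ge3$.*

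*(b) A static constant target exists on a nonempty open set of parameters, and no constant target exists on another nonempty open set, if*

- *$\nu=n=m=2$; or*
- *$\nu\ge2$, $n=3$, and $m$ is odd.*

*(c) For generic $\theta$, $\mathcal L=\{0\}$ and no constant target exists if*

- *$n=3$ and $m$ is even; or*
- *$n\ge4$ and $m\ge2$.*

**Proof.** The matrix $B_d$ is polynomial in $\theta$ and takes every value in $\mathbb R^{n\times m}$. Since $\dim\ker K\le\nu\le m$, Assumption 1 is generic. By Theorem 1, it remains to study (6). After a rotation of the position coordinates, $\mathcal U$ is spanned by the first $\nu$ axes. Then (6) requires the leading $\nu\times\nu$ block of
$$S\triangleq B_d\Gamma^\top,\qquad S_{ij}=x_d^\top A_i\gamma_j,$$
to be positive definite for some $\Gamma\in\mathcal L$.

We use test plants with $A_1=I$ and $A_2=\Delta\triangleq\operatorname{diag}(1,\dots,m)$, following the commutator reduction of [15, 11]. For these plants, (5) implies
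$$\gamma_j=A_j\gamma_1,\qquad[\Delta,A_j]\gamma_1=0\qquad\text{for all }j,\tag{9}$$
and it is equivalent to (9) if $n\le3$. Since $[\Delta,A]_{ab}=(a-b)A_{ab}$, every skew-symmetric matrix equals $[\Delta,A]$ for a symmetric $A$ whose diagonal is arbitrary.

*Step 1: case (c).* If $m$ is even, choose $[\Delta,A_3]$ invertible. If $m\ge3$ is odd and $n\ge4$, choose $[\Delta,A_3]$ and $[\Delta,A_4]$ with two different lines as kernels. In both cases (9) gives $\Gamma=0$. Some maximal minor of the linear system (5) is therefore a nonzero polynomial in $A_1,\dots,A_n$. Hence $\mathcal L=\{0\}$ generically, and (6) fails because $\nu\ge1$.

*Step 2: $n=1$ or $m=1$.* Here $\nu=1$, and $\Gamma=B_d$ belongs to $\mathcal L$. It gives $S_{11}=|A_1x_d|^2$, which is generically positive.

*Step 3: $n=2$.* Let $A_1$ be invertible and put $Z=A_1^{-1}A_2$. Then (5) reduces to $\gamma_2=Z\gamma_1$, and
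$$S_{11}=x_d^\top A_1\gamma_1,\qquad S_{12}=x_d^\top A_1Z\gamma_1,\qquad S_{22}=x_d^\top A_1Z^2\gamma_1.\tag{10}$$
If $\nu=1$ and $x_d\ne0$, take $\gamma_1=A_1x_d$.

Let $\nu=2$ and $m\ge3$. At the test plant with $x_d=\mathbf 1$, the three linear functions of $\gamma_1$ in (10) are independent, by the Vandermonde determinant. They are rational in $\theta$, so they are generically independent. We can then achieve $S=I$.

Let $\nu=m=2$. At the test plant with $x_d=\gamma_1=\mathbf 1$, the matrix $S$ is the Gram matrix of $\mathbf 1$ and $\Delta\mathbf 1$. Thus $S\succ0$ there and at all nearby parameters. On the other hand, suppose that $Z$ has nonreal eigenvalues. This is an open condition, and it holds in Section 7.1. With $\tau=\operatorname{tr}Z$ and $\delta=\det Z$, the Cayley–Hamilton theorem gives
$$\operatorname{tr}\left(\begin{bmatrix}\delta&-\tau/2\\-\tau/2&1\end{bmatrix}S\right)=\delta S_{11}-\tau S_{12}+S_{22}=0.\tag{11}$$
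The first factor is positive definite because $\tau^2<4\delta$. Hence $S$ is never positive definite.

*Step 4: $n=3$ and $m$ odd.* With $g=(\gamma_1,\gamma_2,\gamma_3)\in\mathbb R^{3m}$, the system (5) reads
$$Tg=0,\qquad T\triangleq\begin{bmatrix}0&A_3&-A_2\\-A_3&0&A_1\\A_2&-A_1&0\end{bmatrix}.\tag{12}$$
The matrix $T$ is skew-symmetric of odd order. It is therefore singular for every plant, and its adjugate satisfies $T\operatorname{adj}T=0$.

Choose a test plant for which $\ker[\Delta,A_3]$ is spanned by $\mathbf 1$. By (9), $\ker T$ is spanned by $g_0=(\mathbf 1,\Delta\mathbf 1,A_3\mathbf 1)$. Hence $\operatorname{adj}T=\alpha g_0g_0^\top$ with $\alpha\neq0$ at this plant.

Let $\nu=1$. For any $\theta$, put $w=(A_1x_d,0,0)$ and $g=(\operatorname{adj}T)w\in\ker T$. Then $S_{11}=w^\top(\operatorname{adj}T)w$ is a polynomial in $\theta$. It equals $\alpha m^2\ne0$ at the test plant with $x_d=\mathbf 1$. For generic $\theta$, one of $\pm g$ therefore satisfies (6).

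Let $\nu\ge2$, so that $m\ge3$. Choose the diagonal of $A_3$ so that $\mathbf 1$, $\Delta\mathbf 1$, and $A_3\mathbf 1$ are independent. Near this test plant, $\ker T$ remains a line, with the continuous generator $(\operatorname{adj}T)g_0$. At the test plant, $g_0$ gives $S_{ij}=x_d^\top A_iA_j\mathbf 1$. For $x_d=\mathbf 1$, this is the Gram matrix of three independent vectors, so (6) holds on a neighborhood. Since $\mathbf 1$ and $\Delta^2\mathbf 1$ are independent, another choice of $x_d$ gives $S_{11}>0>S_{22}$. These signs persist on a neighborhood, where no multiple of the generator satisfies (6). $\square$

**Remark 2.** In case (c), the conclusion $\mathcal L=\{0\}$ uses only the matrices $A_i(q_d)$, so it also applies to non-affine plants. When $\mathcal L=\{0\}$, Theorem 1 shows that, under Assumption 1, a constant target exists if and only if $K\succ0$. This is the stiffness condition of the first class in [6].

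**Remark 3.** Affine dependence on the position is essential in Theorem 2(a). For $\Psi=\Psi_0-(q_1+q_1q_2)I$ and $q_d=0$, the equations in (5) and their first derivatives at $q_d$ force $\Gamma=0$. Thus, for all $n\ge2$ and $m\ge1$, generic first and second derivatives of $\Psi$ at $q_d$ give $\mathcal L=\{0\}$.

## 6 Control Design with State-Dependent Coupling

### 6.1 Regulation for general plants

Condition (5) is no longer needed when $\Gamma$ may depend on the state. For $\lambda>0$, define
$$e\triangleq x-x_d,\qquad N(q)\triangleq\lambda I+\Psi(q_d)-\Psi(q),\qquad z\triangleq N(q)x-\lambda x_d,$$
and
$$\begin{aligned}H_d&\triangleq\tfrac12p^\top M^{-1}(q)p+E(q,x_d)-E(q_d,x_d)+\tfrac12e^\top N(q)e+\tfrac1{2\lambda}|z|^2,\\ \Gamma&\triangleq B(q,x)N^{-1}(q).\end{aligned}\tag{13}$$

**Theorem 3.** *For any plant (2), any $\lambda>0$, and any $\bar R\succ0$, the static controller*
$$u=G_e^{-1}\left\{(R_e-J_e)\Psi x-N^{-1}B^\top M^{-1}p-\bar RN(e+z/\lambda)\right\}\tag{14}$$
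*yields the closed loop (4), (13) on the set where $N(q)\succ0$. Under Assumption 1, the following statements are equivalent.*

1. *The structure (4) can be matched near $\eta_d$ with some continuous $\Gamma(\eta)$ and some $C^2$ energy having a local minimum at $\eta_d$.*
2. *$v^\top Kv>0$ for every $v\ne0$ with $B_d^\top v=0$.*
3. *$K+\frac1{2\lambda}B_dB_d^\top\succ0$ for some $\lambda>0$.*

*For every $\lambda$ as in statement 3, the energy (13) has a nondegenerate minimum at $\eta_d$. If, in addition, the linearization is stabilizable, then (14) makes $\eta_d$ locally exponentially stable.*

**Proof.** We have $\partial N/\partial q_i=A_i$ and $\partial z/\partial q=B^\top$. Since $f$ is quadratic in $x$,
$$f(q,x_d)=f(q,x)-B(q,x)e+f(q,e).$$
Differentiating (13) therefore gives $\nabla_xH_d=N(e+z/\lambda)$ and
$$\nabla_qH_d-\nabla_qH=f(q,x)-f(q,x_d)+f(q,e)+Bz/\lambda=B(e+z/\lambda)=\Gamma\nabla_xH_d.$$
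Together with $\nabla_pH_d=\nabla_pH$, this matches the first two rows of (4). The controller (14) imposes the third.

Assume statement 1, and let $W$ consist of the first two block rows of (4) at $\eta_d$. By Lemma 1, $Dh\,W^\top\succ0$ at $\eta_d$. For $\ell=(Rv,v)$, equation (3) gives
$$\ell^\top Dh\,W^\top\ell=v^\top\big(K+B_d\Gamma^\top(\eta_d)\big)v,$$
which proves statement 2. Statement 2 implies statement 3 by Finsler's lemma.

Assume statement 3. The gradient of (13) vanishes at $\eta_d$. With $\tilde q=q-q_d$, the Hessian there is the quadratic form
$$p^\top M^{-1}(q_d)p+\tilde q^\top\Big(K+\frac{B_dB_d^\top}{2\lambda}\Big)\tilde q+2\lambda\Big|e+\frac{B_d^\top\tilde q}{2\lambda}\Big|^2,$$
which is positive definite. This proves statement 1, and Lemma 3 gives exponential stability. $\square$

**Remark 4.** Statement 2 is the classical condition for potential-energy shaping with direct force inputs [17]. It holds whenever $K\succ0$ or $\operatorname{rank}B_d=n$.

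**Remark 5.** With constant $\Gamma$, the lossless part of (4) conserves $x+\Gamma^\top q$, a combination of flux and position. With (13), it conserves $z$, because
$$\dot z=N\dot x+B^\top\dot q=-N\bar R\,\nabla_xH_d.\tag{15}$$
Let $\Lambda=\lambda I+\Psi(q_d)$, and let $i=\Psi(q)x$ be the vector of currents. Up to a constant, $\Lambda^{-1}z$ equals $x-\Lambda^{-1}i$. This is the total flux of the coils in series with the negative inductance $-\Lambda^{-1}$, a matrix analogue of the circuit in [14].

### 6.2 Semiglobal regulation for levitators

For a levitator under Assumption 1, every $\lambda>0$ is allowed in Theorem 3. The next result treats the model as defined for all $q\in\mathbb R^n$, so it does not account for mechanical stops.

**Proposition 1.** *Consider a levitator satisfying Assumption 1 and a compact set $\mathcal K\subset\mathbb R^{2n+m}$. For all sufficiently large $\lambda$, the controller (14) with $\bar R=I/\lambda$ makes $\eta_d$ locally exponentially stable, with a region of attraction containing $\mathcal K$.*

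**Proof.** Since $\operatorname{rank}B_d=n$, the linearization is controllable, and Theorem 3 gives local exponential stability. Translate so that $q_d=0$, and put $A(q)=\sum_iq_iA_i$. Then $E(q,x_d)$ is constant, $N=\lambda I+A(q)$, and
$$z=Ne+B_d^\top q=\lambda e+A(q)x .$$
Choose $a,\sigma>0$ such that $\|A(q)\|\le a|q|$ and $|B_d^\top q|\ge\sigma|q|$. On the ball $|q|\le\lambda/(2a)$, we have $\frac\lambda2I\preceq N\preceq\frac{3\lambda}2I$. There, $H_d\ge\frac12p^\top M^{-1}p+\frac\lambda4|e|^2$ and
$$H_d\ge\frac{|Ne|^2+|z|^2}{3\lambda}\ge\frac{\sigma^2|q|^2}{6\lambda}.$$
With $c=\sigma^2/(25a^2)$, the set
$$\Omega_\lambda=\{\eta:\ |q|\le\lambda/(2a),\ H_d\le c\lambda\}$$
is therefore compact and contains no point with $|q|=\lambda/(2a)$. Since $\dot H_d\le0$, it is positively invariant.

Consider a complete trajectory in $\Omega_\lambda$ with $\dot H_d\equiv0$. Along it, $R\dot q=0$ and $z=-\lambda e$. By (15), $z$ is constant, so $x$ and $\dot p=f(x)-f(x_d)$ are constant. Boundedness forces $f(x)=f(x_d)$ and $p=0$. Since $A(q)x=-2\lambda e$,
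$$0=x_d^\top A(q)x_d-x^\top A(q)x=e^\top\big(4\lambda I+A(q)\big)e .$$
Hence $e=0$, $B_d^\top q=0$, and $q=0$. By LaSalle's principle, every trajectory in $\Omega_\lambda$ converges to $\eta_d$.

It remains to show that trajectories from $\mathcal K$ enter $\Omega_\lambda$. With $\varepsilon=1/\lambda$, the electrical dynamics are
$$\dot e=-\varepsilon\big(I+\varepsilon A(q)\big)^{-1}B^\top(x)M^{-1}p-\big(I+\varepsilon A(q)\big)\big(2e+\varepsilon A(q)x\big).$$
On compact sets, this vector field is smooth in $(\eta,\varepsilon)$ for $\varepsilon$ near zero. At $\varepsilon=0$, it reduces to $\dot e=-2e$, the mechanical part is a linear system with bounded forcing, and $\varepsilon H_d$ reduces to $|e|^2$. Choose $t_1$ such that $|e(t_1)|^2\le c/2$ for all trajectories of this limit system starting in $\mathcal K$. By continuous dependence on $\varepsilon$, for large $\lambda$ all trajectories from $\mathcal K$ exist on $[0,t_1]$, stay in a fixed compact set, and lie in $\Omega_\lambda$ at time $t_1$. $\square$

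## 7 Examples

### 7.1 Three-pole magnetic bearing

Consider a rotor in the plane under a nonzero constant load, held by poles in the directions $d_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$, $j=0,1,2$; see [2]. Without leakage, the pole fluxes sum to zero and can be written $\phi_j=\sqrt{2/3}\,d_j^\top x$ with $x\in\mathbb R^2$. In normalized units, the magnetic energy is $\sum_j(c_0-d_j^\top q)\phi_j^2$, where $c_0$ is the nominal gap. This is a levitator with $n=m=2$ and
$$\Psi=2c_0I-A(q),\qquad A(q)=\begin{bmatrix}q_1&-q_2\\-q_2&-q_1\end{bmatrix}.$$

Here $B(x)B^\top(x)=|x|^2I$, so Assumption 1 holds and the linearization is controllable. However, $Z^2=-I$, and (11) gives $\operatorname{tr}(B(x)\Gamma^\top)=0$ for all $x$ and all $\Gamma\in\mathcal L$. As in Earnshaw's theorem, stiffness gained along one axis is lost along the other. No constant target exists, and Corollary 1 excludes the constant-matrix tracking designs at every point with $x^\star\ne0$. The obstruction persists under small perturbations of $A_1$ and $A_2$.

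The controller (14) applies with
$$N^{-1}(q)=\frac{\lambda I-A(q)}{\lambda^2-|q|^2}.$$
It is locally exponentially stabilizing for every $\lambda>0$. For $\lambda\ge2c_0$ and $q_d=0$, it is defined wherever the three gaps are positive. For other set points, replace $q$ by $q-q_d$ in this formula.

### 7.2 Levitated platform with three or four coils

Consider a levitator with heave, pitch, and roll, driven by four magnets whose forces are
$$\begin{aligned}f_1&=\tfrac12|x|^2,\qquad f_2=\tfrac12(x_1^2-x_3^2),\\ f_3&=\tfrac12(x_2^2-x_4^2)+\epsilon\big(x_1x_2+x_2x_3-\tfrac12x_1x_3+x_1x_4\big),\end{aligned}$$
where $\epsilon>0$ represents mutual coupling. Since $A_1=I$, the space $\mathcal L$ is isomorphic to the kernel of
$$[A_2,A_3]=\epsilon\begin{bmatrix}0&1&-1&1\\-1&0&1&0\\1&-1&0&0\\-1&0&0&0\end{bmatrix}.$$
The determinant is $\epsilon^4$. Hence no equilibrium satisfying Assumption 1 has a constant target.

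Now remove the fourth coil. The leading $3\times3$ block annihilates $\mathbf 1$. At $x_d=\mathbf 1$, the choice $\gamma_j=A_j\mathbf 1$ makes $B_d\Gamma^\top$ the Gram matrix of
$$(1,1,1),\qquad(1,0,-1),\qquad(\epsilon/2,\ 1+2\epsilon,\ \epsilon/2),$$
which are independent. The three-coil platform therefore has a constant target. The four-coil platform, carrying the same load at $x_d=(1,1,1,0)$, has none. The controller (14) stabilizes both.

## 8 Concluding Remarks

Under a rank condition, a constant pH target for a weakly coupled EM system requires a feedback spring that is conservative at every flux level and restoring in the non-restoring directions of the plant. For affine plants this requirement is also sufficient, and with three degrees of freedom its generic solvability depends on the parity of the number of coils. For non-affine plants with $0<\nu<n$, we have proved only necessity.

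The obstruction concerns exact matching in the physical coordinates and does not limit stabilizability. With the state-dependent coupling (13), the structure (4) can be realized explicitly whenever the stiffness is positive in the directions where the linearized force does not act.
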